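# Feasible Method for Generalized Semi-Infinite Programming without a Convex Description of the Index Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible method of Stein and Winterfeld (J. Optim. Theory Appl. 146:419–443, 2010) needs a concave lower-level Lagrangian. We extend its inner approximation theorem, over a compact convex set of decision variables, to compact convex index sets given by nondegenerate nonconvex inequalities with a Slater point. The lower-level objectives may be concave, or quasiconcave without critical points. We construct a smoothed lower-level system of the original size with exactly one solution, at which its Jacobian is nonsingular. It yields *nested* inner approximations of the feasible set. For the smoothing parameter $\tau$, the error is uniformly $O(\tau^2)$ if the inequalities are quasiconvex and $C^2$, or if they are $C^3$ and satisfy a joint linear independence condition. For all other $C^4$ inequalities it is $O(\tau^{2/3})$, after a curvature correction that leaves the index sets unchanged. For a variant of the method, limits of Fritz John points are Fritz John points of the semi-infinite problem, without lower-level uniqueness or strict complementarity.

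**Keywords** Semi-infinite programming · Feasible method · Interior-point method · Nonconvex representation · Quasiconvexity

## 1 Introduction

We are concerned with computing feasible points and stationary points of the generalized semi-infinite program

$$\text{(GSIP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in M,$$

where

$$M=\{x\in X\mid g_i(x,y)\le 0\ \text{ for all } y\in Y(x),\ i\in I\},$$
$$Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\le 0,\ l\in L\}.$$

Here $I=\{1,\dots,r\}$, $L=\{1,\dots,s\}$, and $X\subset\mathbb R^n$ is nonempty, compact and convex. All functions are at least $C^2$. We call $(v_l)_{l\in L}$ a *description* of $Y$ and write $w_l=-v_l$. The symbols $\nabla$ and $\nabla^2$ refer to $y$ unless they carry a subscript, $|\cdot|$ is the Euclidean norm, and $H[\xi]=\xi^TH\xi$.

Three assumptions are in force throughout.

**Assumption 1** For every $x\in\mathbb R^n$, the set $Y(x)$ is compact and convex, and contains a point at which all $v_l(x,\cdot)$ are negative.

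**Assumption 2** If $x\in\mathbb R^n$, $y\in Y(x)$ and $v_l(x,y)=0$, then $\nabla v_l(x,y)\ne0$.

**Assumption 3** For each $i\in I$, either $g_i(x,\cdot)$ is concave on $Y(x)$ for all $x\in X$, or it is quasiconcave with nonvanishing gradient on $Y(x)$ for all $x\in X$.

For convex functions $v_l(x,\cdot)$, Assumption 2 follows from Assumption 1. The lower-level problems are

$$(Q^i(x))\qquad \max_y\ g_i(x,y)\quad\text{s.t.}\quad y\in Y(x).$$

In terms of their optimal values $\varphi_i(x)$, we have $M=\{x\in X\mid \varphi_i(x)\le0,\ i\in I\}$.

Stein and Still [1] replace each $Q^i(x)$ by its Karush-Kuhn-Tucker (KKT) system and perturb the complementarity products to $\tau^2$. Stein and Winterfeld [2] show that this underestimates $\varphi_i$ by at most $s\tau^2$, so that a margin of this size gives an inner approximation of $M$. They ask whether these approximations are nested. Diehl et al. [3] obtain exact finite reformulations from Wolfe duality.

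Both [2] and [3] rely on concavity of the lower-level Lagrangian. Although Assumption 2 of [2] asks only for convex *sets* $Y(x)$, it must be read as requiring convex *functions* $v_l(x,\cdot)$; see Example 2.1. Methods for nonconvex lower levels, such as [4, 5], solve global optimization subproblems instead.

For a single convex set with a nonconvex description, the closest work is Lasserre's. Under Assumptions 1 and 2, he proved that the KKT conditions characterize the minimizers of a convex function [6], and that stationary points of the log-barrier accumulate only at minimizers [7]. These stationary points need not be unique or nondegenerate, so they do not provide a smooth constraint function of $x$. Herbig and McNeal [8] convexify the defining function of a convex domain with smooth boundary, and Helton and Nie [9] modify descriptions under positive curvature hypotheses. Our index sets may have flat faces and degenerate corners, and they move with $x$.

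We treat the following three cases, each with an exponent $\theta$.

- **(a)** The functions $v_l(x,\cdot)$ are quasiconvex on $Y(x)$ for $x\in X$. Here $\theta=1$.
- **(b)** The $v_l$ are $C^3$, and for $x\in X$, $y\in Y(x)$ the gradients of the active $v_l$ with respect to $(x,y)$ are linearly independent. Here $\theta=1$.
- **(c)** The $v_l$ are $C^4$, and nothing further is assumed. Here $\theta=1/3$, after a correction of the description.

In each case we obtain, for all sufficiently small $\tau$ and all $x\in X$, a smoothed KKT system with a unique and regular solution (Theorem 4.1). Its error is $O(\tau^{2\theta})$, uniformly in $x$ (Theorem 4.2), and it gives nested inner approximations of $M$ (Theorem 5.1). In the setting of [2], the margin can be taken arbitrarily close to $s\tau^2$. A second margin, of order $\tau^{2\theta}+\tau^2\log(1/\tau)$, also ensures that limit points are stationary (Theorem 6.1). The method of [2] lacks this property even for linear problems (Example 2.2).

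The main new ingredients are the correction in case (c) and a Hessian estimate at the stationary points of a barrier function that need not be concave. This estimate takes the place of duality. Barrier and quadratic regularizations of a lower level are themselves well established; see, for example, [10, 11]. Splitting a Hessian into tangential and normal parts, and absorbing the loss by a strongly convex term, is familiar from work on defining functions [8, 12].

Section 2 recalls the method of [2] and shows where it fails. Section 3 studies the curvature of descriptions. Sections 4 and 5 contain the error bound and the inner approximations, Section 6 the algorithm, and Section 7 some open questions.

## 2 The Smoothing Method and Its Limitations

Let $\mathcal L_i(x,y,\gamma)=g_i(x,y)-\gamma^Tv(x,y)$. For $\tau>0$, the function

$$\psi_\tau(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\tau^2}\Big)$$

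vanishes exactly when $a,b>0$ and $ab=\tau^2$. Let $\Psi_\tau$ apply it componentwise. The subproblems of [2] are

$$(\mathrm P^{\rm feas}_\tau)\qquad
\begin{aligned}
\min_{x\in X,\,y^i,\gamma^i}\ f(x)\quad\text{s.t.}\quad &g_i(x,y^i)+s\tau^2\le0,\\
&\nabla\mathcal L_i(x,y^i,\gamma^i)=0,\\
&\Psi_\tau(\gamma^i,-v(x,y^i))=0,\quad i\in I.
\end{aligned}$$

If the $g_i$ are concave and the $v_l$ convex in $y$, the $x$-parts of the feasible points form a subset $M_\tau^{\rm feas}$ of $M$ [2, Theorem 4.1]. Convexity of $Y(x)$ alone does not suffice.

*Example 2.1* Let $X=[-2,2]^3$, $f(x)=x_3+x_1/2$ and $g(x,y)=x_1y_1+x_2y_2-x_3$. For $p\ge2$, describe $Y=[-1,1]\times[0,1]$ by

$$w_1=y_2+|y_1|^p,\qquad w_2=y_2,\qquad w_3=1-y_2,\qquad w_4=1-y_1^2. \tag{1}$$

Assumptions 1–3 hold. On $M$ we have $x_3\ge|x_1|$, and thus $f\ge0$.

Take $p=2$, $y=(\tau,2\tau^2)$ and $\gamma_l=\tau^2/w_l(y)$. The equation $\nabla\mathcal L=0$ determines $x_1=-2\tau/3+O(\tau^3)$ and $x_2=-5/6+O(\tau^2)$. With $x_3=x_1y_1+x_2y_2+4\tau^2$ we get a feasible point of $\mathrm P_\tau^{\rm feas}$ of value $-\tau/3+O(\tau^2)$. Hence, for all small $\tau$, no global minimizer of $\mathrm P^{\rm feas}_\tau$ is feasible for GSIP. The constructed point also satisfies the Wolfe constraints $\mathcal L\le0$, $\nabla\mathcal L=0$, $\gamma\ge0$.

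The next example shows that the convergence statements in [1, 2] do need their additional regularity assumptions.

*Example 2.2* Let $X=[-1,1]^2$ and $g(x,y)=x_1y-x_2$, and describe $Y=[0,1]$ by $w=(y,\,1-y,\,y+1/4)$. With $F=-\sum_l\log w_l$, the equations of $\mathrm P^{\rm feas}_\tau$ read $x_1=\tau^2F'(y)$. They define $y$ as an increasing function of $x_1$, and

$$\frac{d(x_1y)}{dx_1}=k(y):=y+\frac{F'(y)}{F''(y)}=\frac{(1-y)^{-2}-(2y+1/2)^{-2}}{F''(y)}.$$

The rational function $k$ is negative on $(0,1/6)$ and positive on $(1/6,1)$. For small $\beta>0$, therefore, $k+\beta$ changes sign from negative to positive at some $y^*$.

Let $f(x)=\beta x_1+x_2$. For all small $\tau$, the point $\tau^2\big(F'(y^*),\,y^*F'(y^*)+3\big)$ is the $x$-part of a local minimizer of $\mathrm P^{\rm feas}_\tau$. These points tend to $0$. But $0$ is not a Fritz John point of GSIP, because $(-1,\beta/2)$ has negative inner product with $\nabla_xf$ and with all $\nabla_xg(0,y)$, $y\in Y$.

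## 3 Curvature of the Description

We begin with elementary consequences of Assumptions 1 and 2. A constraint that is active at an interior point of $Y(x)$ would have a local maximum there, and so a vanishing gradient. Hence

$$\operatorname{int}Y(x)=\{y\mid v_l(x,y)<0,\ l\in L\},$$

and this convex set is dense in $Y(x)$. Differentiation along segments gives

$$\nabla v_l(x,y)^T(z-y)\le0\qquad\text{if } y,z\in Y(x),\ v_l(x,y)=0. \tag{2}$$

The closed set $Z=\{(x,y)\mid x\in X,\ y\in Y(x)\}$ is compact. Otherwise there would be $(x^k,y^k)\in Z$ with $x^k\to x$ and $|y^k|\to\infty$. A Slater point of $Y(x)$ belongs to $Y(x^k)$ for large $k$, and the segments from it to $y^k$ would produce a ray in $Y(x)$.

By compactness there are $R,\rho,\sigma>0$ with the following properties. For $x\in X$, the set $Y(x)$ lies in $\{|y|\le R\}$ and contains a closed ball of radius $\rho$. Moreover,

$$|\nabla v_l|+w_l\ge\sigma\quad\text{on } Z,\quad l\in L. \tag{3}$$

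Below, $C$ denotes constants that do not depend on the points or directions under consideration.

**Definition 3.1** A description has *exponent* $\theta\in[0,1]$ if there are $A,B\ge0$ such that

$$\nabla^2v_l[\xi]\ge-A\,|\nabla v_l^T\xi|\,|\xi|-B\,w_l^\theta\,|\xi|^2\qquad\text{on } Z,\text{ for all } \xi\in\mathbb R^m,\ l\in L. \tag{4}$$

Every description has exponent $0$, with the convention $0^0=1$. We shall need a positive exponent. To measure the curvature of the wrong sign, put

$$P_l=|\nabla v_l|^2\,\mathrm{Id}-\nabla v_l\nabla v_l^T,\qquad T_l=P_l\,\nabla^2v_l\,P_l,\qquad \lambda_l=\max\{0,-\lambda_{\min}(T_l)\}.$$

The function $\lambda_l$ is continuous, and locally Lipschitz if $v_l$ is $C^3$. Where $\nabla v_l\neq0$, it vanishes exactly if $\nabla^2v_l$ is positive semidefinite on $\nabla v_l^\perp$.

**Lemma 3.1** *There are $C,A_0\ge0$ such that, on $Z$ and for all $\xi$, $l$ and $i$,*

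$$\nabla^2v_l[\xi]\ge-C|\nabla v_l^T\xi||\xi|-C(\lambda_l+w_l)|\xi|^2, \tag{5}$$
$$\nabla^2g_i[\xi]\le A_0|\nabla g_i^T\xi||\xi|. \tag{6}$$

*If all $g_i(x,\cdot)$ are concave, one can take $A_0=0$.*

*Proof* Let $H$ be symmetric, $a\ne0$, and let $\xi'$ be the orthogonal projection of $\xi$ onto $a^\perp$. Then

$$|H[\xi]-H[\xi']|=|(\xi-\xi')^TH(\xi+\xi')|\le 2\|H\|\,|a|^{-1}|a^T\xi||\xi|. \tag{7}$$

Where $w_l\ge\sigma/2$, (5) follows from the boundedness of $\nabla^2v_l$. Elsewhere $a=\nabla v_l$ satisfies $|a|\ge\sigma/2$, and

$$\nabla^2v_l[\xi']=|a|^{-4}T_l[\xi]\ge-|a|^{-4}\lambda_l|\xi|^2.$$

Thus (7) gives (5).

For concave $g_i$, (6) is clear. In the other case, $|\nabla g_i|$ is bounded away from zero on $Z$. At an interior point $y$ of $Y(x)$ we have $\nabla^2g_i[\xi']\le0$ for $\xi'\perp\nabla g_i$. Indeed, otherwise $g_i(x,y\pm t\xi')>g_i(x,y)$ for small $t>0$, contrary to quasiconcavity. Now (7) gives (6) at interior points, and continuity gives it on $Z$. □

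An active constraint may have $\lambda_l>0$, as $v_1$ in (1) does at the origin for $p=2$. However, this cannot happen for all active constraints at once.

**Lemma 3.2** *For every $x\in\mathbb R^n$ and $y\in\partial Y(x)$, there is $l\in L$ with $v_l(x,y)=\lambda_l(x,y)=0$.*

*Proof* We suppress $x$. Let $U$ be an open neighborhood of $y$. The finitely many closed sets $\{v_l=0\}$ cover $\partial Y\cap U$, so one of them contains a nonempty relatively open part of it. Thus there are $l$, a point $y'\in\partial Y\cap U$ and an open set $V\ni y'$ with $v_l=0$ on $\partial Y\cap V$.

Since $\nabla v_l(y')\ne0$, we can shrink $V$ so that $V^-=V\cap\{v_l<0\}$ is connected. This set meets $\operatorname{int}Y$ and misses $\partial Y$. Hence $V^-\subset\operatorname{int}Y$.

Suppose that $\lambda_l(y')>0$. Then $\nabla^2v_l(y')[\xi]<0$ for some $\xi\perp\nabla v_l(y')$, and $y'\pm t\xi\in V^-$ for small $t>0$. Convexity gives $y'\in\operatorname{int}Y$, a contradiction. So $v_l(y')=\lambda_l(y')=0$. Since $U$ was arbitrary and $L$ is finite, the claim follows by continuity. □

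**Proposition 3.1** *In cases (a) and (b), the description has exponent $1$. If all $v_l(x,\cdot)$ are convex, one can take $A=B=0$.*

*Proof* The last claim is obvious. For the first, by (5) it suffices to show that $\lambda_l\le Cw_l$ on $Z$. In case (a), the argument used for $g_i$ in Lemma 3.1 gives $\lambda_l=0$ on $Z$.

In case (b), by compactness it suffices to argue near a point of $Z$ at which $l$ is active. Let $J$ be the active set there. Complete $(w_j)_{j\in J}$ to a local $C^1$ coordinate system of $\mathbb R^n\times\mathbb R^m$, on a coordinate cube where the other constraints stay inactive.

At points with $w_l=0$ and $w_j>0$ for $j\in J\setminus\{l\}$, Lemma 3.2 gives $\lambda_l=0$. By continuity, this remains true when $w_l=0$ and all $w_j\ge0$. Since $\lambda_l$ is locally Lipschitz in these coordinates, setting the coordinate $w_l$ to zero shows that $\lambda_l\le Cw_l$. □

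In case (c) we relax each constraint wherever it curves the wrong way. By Lemma 3.2, the remaining constraints still hold the boundary in place. Let $h(t)=\max\{0,-t\}^3$ and

$$\eta_l(x,y)=\max\{0,\,1+R^2-|y|^2\}^3\ \operatorname{tr}h(T_l(x,y)),$$

where $\operatorname{tr}h(T)$ is the sum of the values of $h$ at the eigenvalues of $T$.

We use a standard fact on spectral functions; see [13] and [14, Theorem V.3.3]. For $h\in C^2(\mathbb R)$, the map $T\mapsto\operatorname{tr}h(T)$ is $C^2$ on the symmetric matrices. Its gradient is $h'(T)$, and its second derivative is bounded, in the Frobenius norm, by the maximum of $|h''|$ on $[\lambda_{\min}(T),\lambda_{\max}(T)]$.

**Theorem 3.1** (Curvature Correction) *Let the $v_l$ be $C^4$. There is $c_0>0$ such that, for each $c\in(0,c_0]$, the $C^2$ functions*

$$\tilde v_l=v_l-c\,\eta_l,\qquad l\in L,$$

*describe the same set $Y(x)$ for all $x\in X$. This description satisfies Assumptions 1 and 2 for $x\in X$ and has exponent $1/3$.*

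*Proof* Since $T_l$ is $C^2$, so is $\eta_l$. On the compact set $W=X\times\{|y|^2\le1+R^2\}$, the function $\lambda_l$ is bounded and Lipschitz, and the chain rule gives

$$0\le\eta_l\le C\lambda_l^3,\qquad|\nabla\eta_l|\le C\lambda_l^2,\qquad\|\nabla^2\eta_l\|\le C\lambda_l. \tag{8}$$

On $Z$ we also have $\eta_l\ge\lambda_l^3$.

*The sets agree.* As $\tilde v_l\le v_l$, the new set contains $Y(x)$. Suppose that equality fails for a sequence $c_k\to0$. Then there are $x^k\in X$ and $y^k\notin Y(x^k)$ with

$$v_l(x^k,y^k)\le c_k\,\eta_l(x^k,y^k),\qquad l\in L. \tag{9}$$

Some $\eta_l$ is positive at $(x^k,y^k)$, so these points lie in $W$. We may assume that they converge, and by (9) the limit $(x,y)$ is in $Z$. Every interior point of $Y(x)$ lies in $Y(x^k)$ for large $k$. Hence $\operatorname{dist}(y^k,Y(x^k))\to0$.

Let $\bar y^k$ be the center of a ball of radius $\rho$ in $Y(x^k)$. Let $z^k$ be the boundary point of $Y(x^k)$ on the segment $[\bar y^k,y^k]$, and put $t_k=|y^k-z^k|>0$. By Lemma 3.2, choose $l$, depending on $k$, with $v_l=\lambda_l=0$ at $(x^k,z^k)$. Put $a=\nabla v_l(x^k,z^k)$, so that $|a|\ge\sigma$.

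Applying (2) to the ball gives $a^T(z^k-\bar y^k)\ge\rho|a|$, and therefore

$$a^T(y^k-z^k)\ge\frac{\rho|a|}{2R}\,t_k.$$

By (2) again, $\operatorname{dist}(y^k,Y(x^k))\ge\rho t_k/(2R)$, so $t_k\to0$. We also have $\lambda_l(x^k,y^k)\le Ct_k$. Taylor's formula, (8) and (9) now yield

$$\frac{\rho\sigma}{2R}\,t_k-Ct_k^2\le v_l(x^k,y^k)\le Cc_kt_k^3,$$

which is impossible for large $k$.

*The assumptions persist.* Slater points remain Slater points. If $\tilde v_l=0$ at a point of $Z$, then $v_l=\eta_l=0$ there. Thus $\lambda_l=0$, and $\nabla\tilde v_l=\nabla v_l\ne0$.

*The exponent.* By (5) and (8), on $Z$ we have

$$\nabla^2\tilde v_l[\xi]\ge-C|\nabla\tilde v_l^T\xi||\xi|-C(\lambda_l+w_l)|\xi|^2.$$

The function $\tilde w_l=-\tilde v_l$ is bounded on $Z$ and satisfies $\tilde w_l\ge w_l+c\lambda_l^3$. Hence $\lambda_l+w_l\le C\tilde w_l^{1/3}$, with $C$ depending on $c$. □

## 4 Upper Bound on the Regularization Error

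From now on, $(v_l)$ is a description with exponent $\theta\in(0,1]$. In case (c) it is the corrected description, and $\sigma$, $A$, $B$ and $\mathcal L_i$ refer to it. Assumptions 1 and 2 will be used only for $x\in X$.

With $A_0$ from (6), define

$$q(y)=\int_0^{|y|^2/2}e^{A_0^2t}\,dt,\qquad\kappa=Re^{A_0^2R^2/2}.$$

For $A_0=0$ this is $q(y)=|y|^2/2$. With $E=e^{A_0^2|y|^2/2}\ge1$, we have $\nabla q=Ey$ and $\nabla^2q=E(\mathrm{Id}+A_0^2yy^T)$. Thus $|\nabla q|\le\kappa$ for $|y|\le R$, and completing a square gives

$$\nabla^2q[\xi]-A_0|\nabla q^T\xi||\xi|\ge\tfrac34|\xi|^2. \tag{10}$$

We replace the equations of $\mathrm P^{\rm feas}_\tau$ by

$$\nabla\mathcal L_i(x,y,\gamma)=\delta\,\nabla q(y),\qquad\Psi_\tau(\gamma,-v(x,y))=0. \tag{11}$$

Through $\gamma_l=\tau^2/w_l$, the solutions of (11) correspond to the critical points in $\operatorname{int}Y(x)$ of

$$b^i_\tau(x,y)=g_i(x,y)+\tau^2\sum_{l}\log w_l(x,y)-\delta q(y).$$

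To choose $\delta$, we need a bound on the multipliers. The next lemma is a uniform and explicit version of the boundedness argument in [7]. Let $G,K\ge0$ satisfy $|\nabla g_i|\le G$ and $\nabla^2v_l\succeq-K\,\mathrm{Id}$ on $Z$ for all $i$ and $l$.

**Lemma 4.1** *For $x\in X$, $\tau\in(0,1]$ and $\delta\in[0,1]$, every solution of (11) satisfies*

$$\sum_l\gamma_l\le\Gamma:=\frac{2}{\rho\sigma}\Big[2R(G+\kappa)+s\Big(1+\rho+\frac{4KR^2}{\rho\sigma}\Big)\Big].$$

*Proof* Let $t=(1+4KR^2/(\rho\sigma))^{-1}$. For $z\in Y(x)$,

$$0\ge v_l(x,y+t(z-y))\ge-w_l+t\,\nabla v_l^T(z-y)-2KR^2t^2.$$

Hence $\nabla v_l^T(z-y)\le w_l/t+\rho\sigma/2$. Maximize over $z$ in a ball of radius $\rho$ in $Y(x)$, with center $\bar y$, and use (3). This gives

$$\nabla v_l^T(\bar y-y)\le-\rho\sigma/2+(\rho+1/t)w_l.$$

Multiply by $\gamma_l$ and sum over $l$. By (11), the left-hand side becomes $(\nabla g_i-\delta\nabla q)^T(\bar y-y)\ge-2R(G+\kappa)$. Since $\gamma_lw_l\le1$, the claim follows. □

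Put $\nu=1+A+A_0$, fix any $N>0$ with

$$N\ge s\nu(\nu-1)+4sB\,\Gamma^{1-\theta}, \tag{12}$$

and set

$$\delta=N\tau^{2\theta},\qquad\bar\tau=\min\{1,N^{-1/(2\theta)}\}.$$

Lemma 4.1 then applies for all $\tau\in(0,\bar\tau]$. We abbreviate $\mu=\tau^2$.

**Lemma 4.2** *Let $x\in X$ and $\tau\in(0,\bar\tau]$, and let $(y,\gamma)$ solve (11). Then $H=-\nabla^2b^i_\tau(x,y)$ satisfies*

$$H[\xi]\ge\frac1{\nu\mu}\sum_l(\gamma_l\nabla v_l^T\xi)^2+\frac\delta2|\xi|^2\qquad\text{for all }\xi\in\mathbb R^m. \tag{13}$$

*Proof* With $u_l=\gamma_l\nabla v_l^T\xi$, we have

$$H[\xi]=-\nabla^2g_i[\xi]+\sum_l\gamma_l\nabla^2v_l[\xi]+\frac1\mu\sum_lu_l^2+\delta\nabla^2q[\xi].$$

By (11), $|\nabla g_i^T\xi|\le\sum_l|u_l|+\delta|\nabla q^T\xi|$. By Lemma 4.1, $\gamma_lw_l^\theta=\gamma_l^{1-\theta}\mu^\theta\le\Gamma^{1-\theta}\mu^\theta$. Therefore (4), (6) and (10) give

$$H[\xi]\ge\sum_l\Big(\frac{u_l^2}\mu-(\nu-1)|u_l||\xi|\Big)+\Big(\frac34\delta-sB\Gamma^{1-\theta}\mu^\theta\Big)|\xi|^2.$$

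Now insert $|u_l||\xi|\le u_l^2/(\nu\mu)+\nu\mu|\xi|^2/4$. The coefficient of $u_l^2$ becomes $1/(\nu\mu)$. By (12) and $\mu\le\mu^\theta$,

$$\tfrac14s\nu(\nu-1)\mu+sB\Gamma^{1-\theta}\mu^\theta\le\tfrac14\delta,$$

which proves (13). □

**Theorem 4.1** (Regularity) *For $i\in I$, $x\in X$ and $\tau\in(0,\bar\tau]$, system (11) has exactly one solution $(y^i_\tau(x),\gamma^i_\tau(x))$. Its Jacobian with respect to $(y,\gamma)$ is nonsingular there, and the solution is a $C^1$ function of $(x,\tau)$.*

*Proof* The function $b=b^i_\tau(x,\cdot)$ tends to $-\infty$ at $\partial Y(x)$. So its superlevel sets are compact in $\operatorname{int}Y(x)$, and it has a maximizer.

By Lemma 4.2, every critical point of $b$ is a nondegenerate local maximizer, and hence an asymptotically stable equilibrium of $\dot y=\nabla b(y)$. Each trajectory stays in a compact superlevel set. It therefore has a critical point as a cluster point, and then converges to it. The basins of attraction thus partition the connected set $\operatorname{int}Y(x)$ into nonempty open sets. Hence there is only one critical point.

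At the solution, the gradient of $\psi_\tau$ at $(\gamma_l,w_l)$ is $(w_l,\gamma_l)/(\gamma_l+w_l)$. A kernel vector $(\xi,\zeta)$ of the Jacobian therefore satisfies $w_l\zeta_l=\gamma_l\nabla v_l^T\xi$. Substitution into the first block gives $H\xi=0$, so $\xi=0$ and $\zeta=0$. The implicit function theorem completes the proof. □

At boundary points of $X\times(0,\bar\tau]$, derivatives refer to the local extension given by the implicit function theorem. The next lemma follows the arguments of [6, 7].

**Lemma 4.3** *Let $x^k\to x$ in $X$ and $\tau_k\to0$. Every cluster point $(y,\gamma)$ of the bounded sequence $(y^i_{\tau_k}(x^k),\gamma^i_{\tau_k}(x^k))$ is a KKT pair of $Q^i(x)$, and $y$ is a global maximizer. In particular, $g_i(x^k,y^i_{\tau_k}(x^k))\to\varphi_i(x)$.*

*Proof* The KKT conditions follow by passing to the limit in (11). For $z\in Y(x)$ and $t\in[0,1]$, let $\omega(t)=g_i(x,y+t(z-y))$. The KKT conditions and (2) give $\omega'(0)\le0$, and (6) gives $\omega''\le2RA_0|\omega'|$. Thus $e^{-2RA_0t}\omega'(t)$ is nonincreasing on every interval where it is positive. It cannot become positive, so $\omega(1)\le\omega(0)$. □

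Weak duality is of no use here, since $\mathcal L_i$ need not be concave. We bound the error by integrating along the solution path instead.

**Theorem 4.2** (Regularization Error) *Let*

$$\varepsilon(\tau)=\nu s\,\tau^2+\frac{2N\kappa^2}{\theta}\,\tau^{2\theta}.$$

*For $i\in I$, $x\in X$ and $0<\tau'\le\tau\le\bar\tau$,*

$$|g_i(x,y^i_{\tau'}(x))-g_i(x,y^i_\tau(x))|\le\varepsilon(\tau)-\varepsilon(\tau'), \tag{14}$$
$$0\le\varphi_i(x)-g_i(x,y^i_\tau(x))\le\varepsilon(\tau). \tag{15}$$

*Proof* Regard $y=y^i_\tau(x)$ as a function of $\mu$, and let $\xi=\mu\,dy/d\mu$. Differentiating $\nabla b^i_\tau(x,y)=0$ gives

$$H\xi=-\sum_l\gamma_l\nabla v_l-\theta\delta\nabla q.$$

Put $S=\sum_l|\gamma_l\nabla v_l^T\xi|+\delta\kappa|\xi|$. The last equation implies $H[\xi]\le S$. The Cauchy–Schwarz inequality and (13) imply

$$S^2\le(\nu s\mu+2\delta\kappa^2)\,H[\xi].$$

Hence $S\le\nu s\mu+2\delta\kappa^2$. Using (11), we conclude that

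$$\mu\Big|\frac{d}{d\mu}g_i(x,y)\Big|=|\nabla g_i^T\xi|\le S\le\nu s\mu+2\delta\kappa^2=\mu\,\frac{d\varepsilon}{d\mu}.$$

Integration yields (14). Letting $\tau'\to0$ and using Lemma 4.3 gives the upper bound in (15). The lower bound holds because $y\in Y(x)$. □

In the setting of [2], we have $A=B=A_0=0$ and $\theta=1$. Every $N>0$ is then admissible, and $\varepsilon(\tau)=(s+2NR^2)\tau^2$.

For $\theta<1$, no other choice of $\delta\in[0,1]$ gives both uniqueness and a better order of the error in general.

*Example 4.1* Let $\theta\in[0,1)$ and $p=2/(1-\theta)$ in Example 2.1, and let $q=|y|^2/2$. Since $|y_1|^{p-2}\le w_1^\theta$ on $Y$, description (1) has exponent $\theta$. Allow any $\delta=\delta(\tau)\in[0,1]$.

At $y=(\mu^{1/p},2\mu)$ we have $\gamma_1=1/3$, $\gamma_2=1/2$ and $\gamma_3,\gamma_4=O(\mu)$. This point solves (11) for a suitable $(x_1,x_2)$, which tends to $(0,-5/6)$ as $\tau\to0$. At this point,

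$$\frac{\partial^2b_\tau}{\partial y_1^2}=\frac{p(2p-3)}9\,\mu^\theta-\delta+O(\mu).$$

A unique solution must maximize $b_\tau(x,\cdot)$. Uniqueness for all $x\in X$ therefore forces $\delta\ge c\,\tau^{2\theta}$ for small $\tau$, with some $c>0$.

In that case $\mu/\delta\to0$. For $x=(\delta/2,0,0)$, the maximizer of $b_\tau/\delta$ then tends to the maximizer $(1/2,0)$ of $y_1/2-|y|^2/2$ on $Y$. The error is thus $(1/4+o(1))\delta$.

For $p=2$, the uncorrected description cannot give both uniqueness and a vanishing error. So the correction of Theorem 3.1 cannot simply be omitted, even for quadratic data.

## 5 Inner Approximation of the Feasible Set

Let $\bar q=\max_{|y|\le R}q(y)$, and let $\bar w$ bound all $w_l$ on $Z$. With $(y,\gamma)=(y^i_\tau(x),\gamma^i_\tau(x))$, put

$$\Phi^i_\tau(x)=g_i(x,y)+\varepsilon(\tau),$$
$$\widehat\Phi^i_\tau(x)=g_i(x,y)+\tau^2\sum_l\Big(1+\log\frac\Gamma{\gamma_l}\Big)+\delta\,(\bar q-q(y)). \tag{16}$$

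The first function has a constant margin, as in [2]. The second is designed to avoid the behavior seen in Example 2.2. Since $\tau^2/\bar w\le\gamma_l\le\Gamma$, we have

$$0\le\widehat\Phi^i_\tau(x)-g_i(x,y)\le\widehat\varepsilon(\tau):=s\tau^2\Big(1+\log\frac{\Gamma\bar w}{\tau^2}\Big)+N\bar q\,\tau^{2\theta}. \tag{17}$$

**Definition 5.1** For $\tau\in(0,\bar\tau]$, let

$$M^{\rm in}_\tau=\{x\in X\mid\Phi^i_\tau(x)\le0,\ i\in I\},\qquad\widehat M^{\rm in}_\tau=\{x\in X\mid\widehat\Phi^i_\tau(x)\le0,\ i\in I\}.$$

**Theorem 5.1** (Nested Inner Approximation) *Let Assumptions 1–3 hold. Use the given description with $\theta=1$ in cases (a) and (b), and the corrected description with $\theta=1/3$ in case (c). Let $N>0$ satisfy (12), and let $0<\tau'\le\tau\le\bar\tau$.*

(i) *The functions $\Phi^i_\tau$ are $C^1$, and on $X$*

$$\varphi_i\le\Phi^i_{\tau'}\le\Phi^i_\tau\le\varphi_i+\varepsilon(\tau).$$

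(ii) *The sets $M^{\rm in}_\tau$ are compact, and*

$$\{x\in X\mid\varphi_i(x)\le-\varepsilon(\tau),\ i\in I\}\subset M^{\rm in}_\tau\subset M^{\rm in}_{\tau'}\subset M.$$

(iii) *Both statements also hold for $\widehat\Phi^i_\tau$, $\widehat M^{\rm in}_\tau$ and $\widehat\varepsilon$. In addition,*

$$\nabla_x\widehat\Phi^i_\tau(x)=\nabla_x\mathcal L_i(x,y^i_\tau(x),\gamma^i_\tau(x)). \tag{18}$$

*Proof* Part (i) follows from Theorem 4.1, (14) and (15), and it implies (ii).

For (iii), substitute $\gamma_l=\mu/w_l$ in (16):

$$\widehat\Phi^i_\tau(x)=b^i_\tau(x,y^i_\tau(x))+s\mu\Big(1+\log\frac\Gamma\mu\Big)+\delta\bar q.$$

As $\nabla b^i_\tau=0$ at $y^i_\tau(x)$, only the explicit dependence on $x$ and $\mu$ contributes to the derivatives. This gives (18), and also

$$\frac{\partial\widehat\Phi^i_\tau}{\partial\mu}=\sum_l\log\frac\Gamma{\gamma_l}+\frac{\theta\delta}\mu(\bar q-q(y))\ge0.$$

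By (17) and Lemma 4.3, $\widehat\Phi^i_\tau(x)$ therefore decreases to $\varphi_i(x)$ as $\tau\downarrow0$. The upper bound follows from (17) and $g_i(x,y)\le\varphi_i(x)$. □

**Corollary 5.1** *In the setting of Theorem 5.1, every Slater point of GSIP, that is, every $x\in X$ with $\max_i\varphi_i(x)<0$, lies in $M^{\rm in}_\tau$ and $\widehat M^{\rm in}_\tau$ for all small $\tau$. If some global minimizer of GSIP is a limit of Slater points, then the minima of $f$ over either family decrease to the optimal value of GSIP as $\tau\downarrow0$.*

*Proof* Use parts (ii) and (iii), the fact that both margins tend to zero, and the continuity of $f$. □

## 6 A Two-Phase Algorithm

Consider the problems

$$(\widehat{\mathrm P}_\tau)\qquad\min_{x\in X}\ f(x)\quad\text{s.t.}\quad\widehat\Phi^i_\tau(x)\le0,\quad i\in I.$$

Written out with (11) and (16), they have as many variables and constraints as $\mathrm P^{\rm feas}_\tau$. By Theorem 4.1, their equality constraints have full rank at every feasible point.

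For $e\ge0$, call $x\in\widehat M^{\rm in}_\tau$ an *$e$-Fritz John point* if there are $\alpha_0,\dots,\alpha_r\ge0$ with sum $1$ such that $|\alpha_i\widehat\Phi^i_\tau(x)|\le e$ for $i\in I$, and

$$\Big(\alpha_0\nabla_xf(x)+\sum_{i\in I}\alpha_i\nabla_x\widehat\Phi^i_\tau(x)\Big)^T(x'-x)\ge-e\qquad\text{for all }x'\in X.$$

Every local minimizer of $\widehat{\mathrm P}_\tau$ is such a point with $e=0$.

**Algorithm 1** (Feasible Method)

- *Step 1.* Choose sequences $\bar\tau\ge\tau_k\downarrow0$ and $0\le e_k\to0$.
- *Step 2 (Phase 1).* For $k=0,1,\dots$, minimize $\max_i\widehat\Phi^i_{\tau_k}$ over $X$, until a point $x^k$ with nonpositive value is found.
- *Step 3 (Phase 2).* Starting from $x^k$, find an $e_{k+1}$-Fritz John point $x^{k+1}$ of $\widehat{\mathrm P}_{\tau_{k+1}}$ with $f(x^{k+1})\le f(x^k)$. Increase $k$ by one and repeat Step 3.

By Corollary 5.1, Phase 1 terminates if GSIP has a Slater point and the Phase-1 problems are solved globally. If a Slater point is known, it suffices to evaluate $\widehat\Phi^i_{\tau_k}$ there.

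**Theorem 6.1** *In the setting of Theorem 5.1, suppose that Phase 1 terminates. Then Phase 2 is well defined, and each of its iterates is feasible for GSIP and for all later subproblems. Every cluster point $x^*$ of the iterates lies in $M$ and is a Fritz John point of GSIP in the following sense. There are global maximizers $y^i$ of $Q^i(x^*)$ with KKT multipliers $\gamma^i$, and $\alpha_0,\dots,\alpha_r\ge0$ with sum $1$, such that $\alpha_i\varphi_i(x^*)=0$ for $i\in I$ and*

$$\Big(\alpha_0\nabla_xf(x^*)+\sum_{i\in I}\alpha_i\nabla_x\mathcal L_i(x^*,y^i,\gamma^i)\Big)^T(x'-x^*)\ge0\qquad\text{for all }x'\in X. \tag{19}$$

*In case (c), this also holds for the original description.*

*Proof* Feasibility follows from Theorem 5.1(iii). In particular, $x^k$ lies in the compact set $\widehat M^{\rm in}_{\tau_{k+1}}$, so a global minimizer over this set is an admissible choice of $x^{k+1}$.

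Pass to a subsequence along which $x^k\to x^*$ and along which the Fritz John multipliers and the solutions of (11) converge. By Lemma 4.3, the limits $(y^i,\gamma^i)$ are KKT pairs with globally optimal $y^i$. By the same lemma and (17), $\widehat\Phi^i_{\tau_k}(x^k)\to\varphi_i(x^*)$. This gives $x^*\in M$ and $\alpha_i\varphi_i(x^*)=0$. Inequality (19) follows from (18) by passing to the limit.

In case (c), a positive multiplier $\gamma^i_l$ implies $v_l=\eta_l=0$ at $(x^*,y^i)$, where $v_l$ is the original function. Since $\eta_l\ge0$ everywhere, its gradient with respect to $(x,y)$ vanishes there. So the correction does not affect the KKT conditions or (19). □

For $x^*\in\operatorname{int}X$, (19) is the first-order condition of Jongen, Rückmann and Stein [15], with one index point for each semi-infinite constraint.

## 7 Concluding Remarks and Open Questions

The question in [2, Sect. 7] concerns the original sets $M^{\rm feas}_\tau$, that is, the limiting case $N=0$ with concave $g_i$ and convex $v_l$. These sets are nested too. This is essentially the classical monotonicity of the dual objective along the central path (cf. [16, 17]), and we include a short argument.

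Fix $x$ and $i$, and let $y_1,y_2$ be barrier maximizers for $0<\mu_1\le\mu_2$. Put $\Delta=g_i(x,y_1)-g_i(x,y_2)$ and $a_l=w_l(x,y_1)/w_l(x,y_2)$. Each of the two points maximizes its own concave Lagrangian, so

$$\sum_la_l\le s-\Delta/\mu_2,\qquad\sum_l1/a_l\le s+\Delta/\mu_1.$$

The product of the left-hand sides is at least $s^2$. Hence $\Delta^2\le s(\mu_2-\mu_1)\Delta$, and therefore

$$g_i(x,y_1)+s\mu_1\le g_i(x,y_2)+s\mu_2.$$

Outside the convex case, our margins depend on bounds for the data. Some such dependence is already unavoidable for the equations of [2]. For $v(y)=(y^2-1)e^{-ky}$, $g(x,y)=y-x$ and $\tau^2=1/k$, their only solution has $y=0$, and the error is $k\tau^2$ although $s=1$.

Our parameters are explicit in $A,B,A_0,G,K,R,\rho$ and $\sigma$. However, the existence of these constants, and of $c_0$, was obtained by compactness, and a certified implementation needs valid values for them. In case (c), system (11) also involves third derivatives of the original $v_l$ and eigenvalue decompositions of $m\times m$ matrices. The subproblems thus have the size of those in [2] but are more expensive to evaluate. We have not tested the method numerically.

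Two questions remain open. Example 4.1 settles the order of the error for a given exponent $\theta<1$, but we do not know whether another correction always achieves an exponent larger than $1/3$. We also do not know whether, for $\theta=1$, the stationarity in Theorem 6.1 can be obtained from system (11) without the logarithmic factor in the margin.
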